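\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\gl}{\lambda}
\newcommand{\gw}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\inv}{^{-1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\iprod}[2]{\langle#1,#2\rangle}
\newcommand{\jb}[1]{\langle#1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Exact Resolvent Growth for Coupled Passive Linear Systems}
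\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a well-posed power-preserving interconnection of two impedance passive regular linear systems: a plant without imaginary spectrum and a controller with a skew-adjoint generator. We characterise when the closed-loop system has no imaginary spectrum, and in that case we prove a two-sided estimate for its resolvent at every frequency. The estimate has absolute constants, and it determines the closed-loop resolvent norm wherever this exceeds one plus the resolvent norm of the plant. For exponentially stable plants we obtain necessary and sufficient conditions for exponential and polynomial closed-loop stability in terms of approximate controllability and the two transfer functions. These results need no coercivity, wavepacket or spectral gap condition. For a class of scalar plants and clustered frequencies we then find the infimum of the polynomial stability exponents achievable with passive internal model controllers. A heat equation serves as an example.
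\end{abstract}

\maketitle

\section{Introduction}

Consider two regular linear systems~\cite{Wei94}, the \emph{plant}
\begin{equation}\label{eq:plant}
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=C_\Lambda x(t)+Du(t)
\end{equation}
on a Hilbert space $X$, and the \emph{controller}
\begin{equation}\label{eq:contr}
\dot z(t)=A_cz(t)+B_cu_c(t),\qquad y_c(t)=C_{c\Lambda}z(t)+D_cu_c(t)
\end{equation}
on a Hilbert space $Z$. Denote their transfer functions by $P$ and $G$. If both systems are \emph{impedance passive} and the \emph{power-preserving interconnection} $u=y_c$, $u_c=-y$ is well-posed, then the closed-loop operator $A_e$ generates a contraction semigroup $T_e(t)$ on $X\times Z$. The decay of its classical orbits is governed by the growth of $\norm{R(i\gw,A_e)}$ as $\abs{\gw}\to\infty$~\cite{BD08,BT10,RSS19}. Our goal is to compute this growth when $A_c$ is skew-adjoint. This is the case when~\eqref{eq:contr} is an internal model used for output regulation, or an undamped wave or beam equation.

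Paunonen~\cite[Thm.~3.7]{Pau19} proved the upper bound
\begin{equation}\label{eq:Pau}
\norm{R(i\gw,A_e)}\lesssim \eta(\abs\gw)\inv\gamma(\abs\gw)^{-2}\delta(\abs\gw)^{-2}.
\end{equation}
In that theorem the plant is exponentially stable, $A_c$ is diagonal, and $\re P(i\gw)\ge\eta(\abs\gw)>0$ near the spectrum of $A_c$. The operator $C_c$ is bounded below by $\gamma$ on wavepackets of $A_c$ of width $\delta$, and a further condition is imposed away from the spectrum. Wavepacket and Hautus conditions for static feedback were developed by Chill, Paunonen, Seifert, Stahn and Tomilov~\cite{CPSST}. For boundary couplings, Nicaise, Paunonen and Seifert~\cite{NPS} replaced the wavepacket condition with a resolvent bound $M_d\ge1$ for the controller under static damping. Fkirine and Paunonen~\cite[Thm.~2.4]{FP} gave a version for pairs of linear systems. For an exponentially stable plant these results take the form
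\begin{equation}\label{eq:NPS}
\norm{R(i\gw,A_e)}\lesssim \eta(\abs\gw)\inv M_d(\gw).
\end{equation}
Both~\eqref{eq:Pau} and~\eqref{eq:NPS} need $\re P(i\gw)$ to be coercive, and both can exceed the true growth by a power of $\abs\gw$, as we show in Section~\ref{sec:example}. More recently, Zhou~\cite{Zho26} estimated the peaks of the inverse of a reduced operator pencil from both sides, assuming uniformly separated resonances and coercivity at each of them.

We replace~\eqref{eq:Pau} with a formula that is correct up to constants for each system and at each frequency. To describe it, suppose that the plant is exponentially stable, that the inputs and outputs are scalar, that $A_c$ has discrete spectrum and that $i\R\subset\rho(A_e)$. The function
\[
\Phi_0(s)=1+\left|\frac{G(is)}{1+P(is)G(is)}\right|+G'(is)\,\re\frac{P(is)}{1+P(is)G(is)}
\]
then extends continuously to $\R$, and we prove that
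\begin{equation}\label{eq:intro}
1+\norm{R(i\gw,A_e)}\asymp\sup_{s\in\R}\frac{\Phi_0(s)}{1+\abs{s-\gw}\Phi_0(s)},\qquad\gw\in\R .
\end{equation}
In particular, $\norm{T_e(t)A_e\inv}=O(t^{-1/\alpha})$ if and only if $\Phi_0(s)=O(\abs s^\alpha)$.

Our main result, Theorem~\ref{thm:main}, is more general. The input space may be infinite-dimensional, $A_c$ may be any skew-adjoint operator, $\re P(i\gw)$ may be singular, and exponential stability of the plant is weakened to $i\R\subset\rho(A)$. The theorem determines
\[
\max\{1+\norm{R(i\gw,A)},\ \norm{R(i\gw,A_e)}\}
\]
up to the absolute constants $1/5$ and $25$, in terms of $P$, $G$ and the resolvent norms of $A$. It assumes $i\R\subset\rho(A_e)$. This is necessary for any uniform decay rate of classical orbits~\cite{BD08}, and we characterise it in Theorem~\ref{thm:spec}. Under the hypotheses of~\cite[Thm.~3.7]{Pau19} the formula also sharpens~\eqref{eq:Pau}. For instance, if $\re G(i\gw)$ is coercive, then the product $\eta\inv\delta^{-2}$ becomes the sum $\eta\inv+\delta^{-2}$, up to a unit shift in the frequency (Corollary~\ref{cor:wp}).

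The proof has two steps. We show that the resolvent of the generator of a contraction semigroup is controlled by its real part on a short interval of the imaginary axis. We then use the energy balance to express this real part, on the state space of the controller, through $P$ and $G$. The appearance of $G'(is)$ as stored energy goes back to Foster's reactance theorem in circuit theory, and the last term of $\Phi_0$ is an analogue of the lifetime matrix of Smith~\cite{Smi60}. To pass from resolvents to decay rates we use known theorems.

As an application we treat internal models whose frequencies have bounded density and gaps as small as $\abs{\gw}^{-\nu}$. For exponentially stable scalar plants with $\re P(is)\inv\asymp\abs{P(is)\inv}\asymp(1+\abs s)^\theta$, we show that the infimum of the exponents $\alpha$ achievable with passive controllers is $\max\{\nu,\theta\}$. If $\nu>\theta$, an explicit diagonal controller attains it.

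Section~\ref{sec:not} fixes the setting, and Section~\ref{sec:main} contains the stability results. The controllers are constructed in Section~\ref{sec:contr} and applied to a heat equation in Section~\ref{sec:example}. Auxiliary results are proved in Appendix~\ref{sec:app}.

\section{Notation and Standing Assumptions}\label{sec:not}

All spaces are complex Hilbert spaces, and all inputs and outputs take values in the same space $U$. We write $R(\gl,A)=(\gl-A)\inv$, $\re T=\frac12(T+T^*)$ and $\jb s=1+\abs s$. The open right half-plane is $\C_+$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided inequalities with constants that depend only on the systems and the fixed data in the hypotheses.

The transfer functions are $P(\gl)=C_\Lambda R(\gl,A)B+D$ on $\rho(A)$ and $G(\gl)=C_{c\Lambda}R(\gl,A_c)B_c+D_c$ on $\rho(A_c)$, where $C_\Lambda$ and $C_{c\Lambda}$ are the $\Lambda$-extensions of $C$ and $C_c$~\cite{Wei94}. Every well-posed system satisfies
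\begin{equation}\label{eq:tfid}
P(\gl)-P(\mu)=(\mu-\gl)CR(\mu,A)R(\gl,A)B .
\end{equation}
If its semigroup is contractive, then $R(\gl,A)B$, $CR(\gl,A)$ and $P(\gl)$ are uniformly bounded for $\re\gl\ge1$. If the semigroup is exponentially stable, they are uniformly bounded for $\re\gl\ge0$.

The system~\eqref{eq:plant} is \emph{(impedance) passive} if $\re\iprod{Ax+Bu}{x}\le\re\iprod{C_\Lambda x+Du}{u}$ whenever $Ax+Bu\in X$~\cite[Thm.~4.2]{Sta02}. For $f\in X$ and $x=R(\gl,A)(f+Bu)$ this inequality reads
\begin{equation}\label{eq:pass}
\re\gl\,\norm x^2\le\re\iprod fx+\re\iprod{CR(\gl,A)f+P(\gl)u}{u}.
\end{equation}

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[(1)] The systems~\eqref{eq:plant} and~\eqref{eq:contr} are regular and passive. Their interconnection is well-posed, that is, $I+G(\gl)P(\gl)$ has a uniformly bounded inverse on some right half-plane.
\item[(2)] $i\R\subset\rho(A)$.
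\item[(3)] $A_c$ is skew-adjoint.
\end{itemize}
\end{assumption}

A well-posed closed loop is also the framework of~\cite{Pau19}, see Lemma~4.2 there. We first record some consequences of~(1) alone. By~\cite{Wei94}, the relations $u=y_c$ and $u_c=v-y$ define a well-posed system with input $v$ and output $u$. Let $(A_e,B_e,C_e)$ be its generating operators and $F$ its transfer function. For $\gl$ in a right half-plane, the vectors
\[
(x,z)=R(\gl,A_e)\bigl((f,g)+B_ev\bigr),\qquad u=C_eR(\gl,A_e)(f,g)+F(\gl)v
\]
are determined by the equations
\begin{equation}\label{eq:loop}
\begin{aligned}
x&=R(\gl,A)(f+Bu), & u_c&=v-CR(\gl,A)f-P(\gl)u,\\
z&=R(\gl,A_c)(g+B_cu_c),\quad & u&=C_cR(\gl,A_c)g+G(\gl)u_c .
\end{aligned}
\end{equation}
Adding the inequalities~\eqref{eq:pass} for the two systems gives~\eqref{eq:pass} for the closed-loop system, so $T_e(t)$ is contractive. By analytic continuation, $I+GP$ is invertible on all of $\C_+$ with
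\begin{equation}\label{eq:F}
(I+GP)\inv=I-FP,\qquad F=G(I+PG)\inv .
\end{equation}
Hence~\eqref{eq:loop} and the closed-loop version of~\eqref{eq:pass} hold on $\C_+$. If $is\in\rho(A_e)$, $r>0$ and $\mu=r+is$, then~\eqref{eq:tfid} gives
\begin{equation}\label{eq:Fshift}
F(is)=F(\mu)+rC_eR(\mu,A_e)\bigl(I+rR(is,A_e)\bigr)R(\mu,A_e)B_e .
\end{equation}
The choice $r=1$ shows that
\begin{equation}\label{eq:Fbound}
\norm{F(is)}\lesssim1+\norm{R(is,A_e)} .
\end{equation}

Under Assumption~\ref{ass} we define the following operators, which depend only on $P$ and $G$:
\begin{align*}
E&=\tfrac12\re\bigl(G(1)+G(-1)\bigr),\\
\Gamma(\gl)&=(\re\gl)\inv\bigl(\re G(\gl)-E\bigr), &&\gl\in\C_+,\\
L(\gl)&=\re P(\gl)+P(\gl)^*EP(\gl), &&\gl\in\overline{\C_+}.
\end{align*}
The next lemma shows that $E$ describes the losses in the controller and $\Gamma$ its stored energy. It is proved in Appendix~\ref{sec:app}.

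\begin{lemma}\label{lem:E}
Let~\eqref{eq:contr} be regular and passive with $A_c$ skew-adjoint.
\begin{itemize}
\item[\textup{(a)}] We have $E\ge0$. If $A_cz+B_cw\in Z$, then
\[
\re\iprod{A_cz+B_cw}{z}=\re\iprod{C_{c\Lambda}z+D_cw}{w}-\iprod{Ew}{w}.
\]
\item[\textup{(b)}] If $\gl\in\C_+$ and $R_c=R(\gl,A_c)$, then
\[
\Gamma(\gl)=(R_cB_c)^*R_cB_c=C_cR_c(C_cR_c)^*.
\]
\item[\textup{(c)}] If $is\in\rho(A_c)$, then $\re G(is)=E$, and $\Gamma$ extends continuously to $is$ with $\Gamma(is)=G'(is)$.
\end{itemize}
\end{lemma}

We use three known results on decay. Let $\mathcal A$ generate a bounded semigroup $\mathcal T(t)$ on a Hilbert space, let $i\R\subset\rho(\mathcal A)$, and set $M(\gw)=\max_{\abs s\le\gw}\norm{R(is,\mathcal A)}$.
\begin{itemize}
\item $\mathcal T(t)$ is exponentially stable if and only if $M$ is bounded~\cite{Pru84}.
\item For $\alpha>0$, we have $\norm{\mathcal T(t)\mathcal A\inv}=O(t^{-1/\alpha})$ if and only if $M(\gw)=O(\gw^\alpha)$~\cite[Thm.~2.4]{BT10}. We then call $\mathcal T(t)$ \emph{polynomially stable with exponent $\alpha$}.
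\item Suppose $M$ has \emph{positive increase}, meaning that $M(\ell\gw)\ge c\,\ell^aM(\gw)$ for some $a,c>0$, all $\ell\ge1$ and all large $\gw$. Then $\norm{\mathcal T(t)\mathcal A\inv}\asymp1/M\inv(t)$ for large $t$, where $M\inv(t)=\sup\{\gw\mid M(\gw)\le t\}$~\cite[Thm.~1.1]{RSS19}.
\end{itemize}
Any continuous non-decreasing $M$ of positive increase satisfies $M\inv(ct)\asymp M\inv(t)$ for each fixed $c>0$ and large $t$~\cite[Prop.~2.2]{RSS19}.

\section{Stability of the Closed-Loop System}\label{sec:main}

Assumption~\ref{ass} is in force throughout this section. Let $V(\gl)$ on $X$ and $W(\gl)$ on $Z$ be the diagonal blocks of $R(\gl,A_e)$, and let $J(\gl)g=C_eR(\gl,A_e)(0,g)$. Solving~\eqref{eq:loop} for $\gl\in\C_+$ gives
\begin{equation}\label{eq:blocks}
\begin{aligned}
V(\gl)&=R(\gl,A)-R(\gl,A)BF(\gl)CR(\gl,A),\\
W(\gl)&=R(\gl,A_c)-R(\gl,A_c)B_cP(\gl)J(\gl),\\
J(\gl)&=(I+G(\gl)P(\gl))\inv C_cR(\gl,A_c).
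\end{aligned}
\end{equation}
If $f=0$ and $v=0$ in~\eqref{eq:loop}, then $z=Wg$, $u=Jg$, $u_c=-Pu$ and $A_cz+B_cu_c=\gl z-g$. Lemma~\ref{lem:E}(a) therefore yields the energy balance
\begin{equation}\label{eq:balance}
\re\iprod{W(\gl)g}{g}=\re\gl\,\norm{W(\gl)g}^2+\norm{L(\gl)^{1/2}J(\gl)g}^2 .
\end{equation}
Computing $JJ^*$ with Lemma~\ref{lem:E}(b), we see that on $\C_+$
\begin{equation}\label{eq:Jnorm}
\norm J=\norm{(I+GP)\inv\Gamma^{1/2}},\qquad\norm{L^{1/2}J}=\norm{L^{1/2}(I+GP)\inv\Gamma^{1/2}} .
\end{equation}
Finally, $\re R(\gl,A_e)\ge0$ on $\rho(A_e)\cap\overline{\C_+}$. The triangle inequality for the associated seminorm shows that, for $h=(f,g)$,
\begin{equation}\label{eq:triangle}
\bigl(\re\iprod{R(\gl,A_e)h}{h}\bigr)^{1/2}\le\norm{V(\gl)}^{1/2}\norm f+\bigl(\re\iprod{W(\gl)g}{g}\bigr)^{1/2}.
\end{equation}

\subsection{Spectrum on the Imaginary Axis}

Let $Z_0$ be the linear span of the vectors $R(\mu,A_c)B_cw$ with $\mu\in\C_+$ and $w\in U$. The pair $(A_c,B_c)$ is \emph{approximately controllable} (in infinite time) if $Z_0$ is dense in $Z$.

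\begin{theorem}\label{thm:spec}
Under Assumption~\textup{\ref{ass}}, we have $i\R\subset\rho(A_e)$ if and only if $(A_c,B_c)$ is approximately controllable and the functions
\begin{equation}\label{eq:three}
G(I+PG)\inv,\qquad(I+GP)\inv\Gamma^{1/2},\qquad\Gamma^{1/2}(I+PG)\inv
\end{equation}
are bounded on every bounded subset of $\C_+$.
\end{theorem}

\begin{proof}
Suppose $i\R\subset\rho(A_e)$. Then $F$, $J$, $W$ and $R(\cdot,A_e)B_e$ are continuous on $\overline{\C_+}$. By~\eqref{eq:loop}, the $Z$-component of $R(\cdot,A_e)B_e$ is $R(\cdot,A_c)B_c(I+PG)\inv$. The bounds for~\eqref{eq:three} thus follow from~\eqref{eq:F}, \eqref{eq:Jnorm} and Lemma~\ref{lem:E}(b).

Let $g\perp Z_0$. Then $W(\gl)^*g=R(\gl,A_c)^*g$ on $\C_+$ by~\eqref{eq:blocks}. If $m_g$ is the spectral measure of $-iA_c$ associated with $g$, then
\[
m_g([s-r,s+r])\le2r^2\norm{R(r+is,A_c)^*g}^2=O(r^2),\qquad r\to0+,
\]
locally uniformly in $s$. Covering a bounded interval with $O(1/r)$ intervals of length $2r$ shows that $m_g=0$. Hence $g=0$, and $Z_0$ is dense.

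Conversely, assume the stated conditions. Fix $\gw\in\R$ and let $\mathcal Q=\{r+is\mid0<r\le1,\ \abs{s-\gw}\le1\}$. Since $\overline{\C_+}\subset\rho(A)$, formulas~\eqref{eq:blocks} and~\eqref{eq:Jnorm} show that
\[
K:=1+\sup_{\mathcal Q}\norm V+\sup_{\mathcal Q}\norm{L^{1/2}J}^2<\infty .
\]
For $g=R(\mu,A_c)B_cw$ we have $(\mu-\gl)R(\gl,A_c)g=R(\gl,A_c)B_cw-g$ and $(\mu-\gl)C_cR(\gl,A_c)g=(G(\gl)-G(\mu))w$. Substitution into~\eqref{eq:blocks} gives
\[
(\mu-\gl)W(\gl)g=R(\gl,A_c)B_c(I+P(\gl)G(\gl))\inv(I+P(\gl)G(\mu))w-g .
\]
The right-hand side is bounded on $\mathcal Q$ by Lemma~\ref{lem:E}(b) and the bound for the third function in~\eqref{eq:three}. Thus for every $g\in Z_0$ we have $r\norm{W(r+is)g}^2\to0$ as $r\to0+$, uniformly for $\abs{s-\gw}\le1$. By~\eqref{eq:balance}, \eqref{eq:triangle} and the Cauchy--Schwarz inequality,
\[
\limsup_{r\to0+}\ \sup_{\abs{s-\gw}\le1}\re\iprod{R(r+is,A_e)h}{h}\le K\norm h^2,\qquad h\in X\times Z_0 .
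\]
Since $X\times Z_0$ is dense and $K\ge1$, Lemma~\ref{lem:local} implies $i\gw\in\rho(A_e)$.
\end{proof}

\subsection{Two-Sided Resolvent Estimates}

When $i\R\subset\rho(A_e)$, the function $F=G(I+PG)\inv$ extends continuously to $i\R$, and we can make the following definition.

\begin{definition}\label{def:Phi}
For $s\in\R$ let $N(s)=1+\norm{R(is,A)}$ and
\begin{align*}
\Delta(s)&=\bigl(N(s)\re P(is+N(s)\inv)\bigr)^{1/2},\\
\tau_p(s)&=\norm{\Delta(s)F(is)\Delta(s)},\\
\tau_c(s)&=\lim_{r\to0+}\norm{\bigl(L^{1/2}(I+GP)\inv\Gamma^{1/2}\bigr)(r+is)}^2 .
\end{align*}
We set $\Phi=N+\tau_p+\tau_c$.
\end{definition}

By~\eqref{eq:balance} and~\eqref{eq:Jnorm} the limit exists and
\begin{equation}\label{eq:tauW}
\tau_c(s)=\norm{L(is)^{1/2}J(is)}^2=\norm{\re W(is)} .
\end{equation}
In particular $\tau_c$ and $\Phi$ are continuous. No limit is needed if $is\in\rho(A_c)$. At such a point $I+GP$ is invertible, by continuity in~\eqref{eq:F}. By Lemma~\ref{lem:E}(c), the operator $H=P(I+GP)\inv$ satisfies there
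\begin{equation}\label{eq:ReH}
\re H=\bigl((I+GP)\inv\bigr)^*L\,(I+GP)\inv,
\end{equation}
and therefore
\begin{equation}\label{eq:tauH}
\tau_c(s)=\norm{G'(is)^{1/2}\,(\re H(is))\,G'(is)^{1/2}} .
\end{equation}

For a continuous $\varphi:\R\to[1,\infty)$ define the \emph{envelope}
\[
\varphi^\sharp(\gw)=\sup_{s\in\R}\frac{\varphi(s)}{1+\abs{s-\gw}\varphi(s)}=\Bigl(\inf_{s\in\R}\bigl(\varphi(s)\inv+\abs{s-\gw}\bigr)\Bigr)\inv .
\]
The definition immediately gives
\begin{equation}\label{eq:env}
\varphi(\gw)\le\varphi^\sharp(\gw)\le\max_{\abs{s-\gw}\le1}\varphi(s).
\end{equation}
It also shows that $\varphi\le c\psi$ with $c\ge1$ implies $\varphi^\sharp\le c\psi^\sharp$, and that $\varphi^\sharp=\varphi$ if $1/\varphi$ is $1$-Lipschitz. We can now state our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\textup{\ref{ass}} hold and let $i\R\subset\rho(A_e)$. Then
\[
\tfrac15\,\Phi^\sharp(\gw)\le\max\bigl\{N(\gw),\ \norm{R(i\gw,A_e)}\bigr\}\le25\,\Phi^\sharp(\gw),\qquad\gw\in\R .
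\]
In particular, if $\alpha>0$ and $\norm{R(is,A)}=O(\abs s^\alpha)$, then $T_e(t)$ is polynomially stable with exponent $\alpha$ if and only if $\tau_p(s)+\tau_c(s)=O(\abs s^\alpha)$.
\end{theorem}

\begin{proof}
For a given $s\in\R$ write $N=N(s)$, $\Delta=\Delta(s)$, $r=1/N$ and $\mu=r+is$. Then $\re P(\mu)=r\Delta^2$.

We start with the upper bound. We have $\norm{I+rR(is,A)}\le2$ and
\begin{align*}
R(is,A)B&=(I+rR(is,A))R(\mu,A)B,\\
CR(is,A)&=CR(\mu,A)(I+rR(is,A)).
\end{align*}
Lemma~\ref{lem:pass} thus gives $\norm{R(is,A)Bw}\le2\norm{\Delta w}$ and $\norm{(CR(is,A))^*w}\le2\norm{\Delta w}$ for all $w\in U$. We apply the first estimate, take adjoints and apply the second:
\begin{align*}
\norm{R(is,A)BF(is)CR(is,A)}&\le2\norm{\Delta F(is)CR(is,A)}\\
&\le4\norm{\Delta F(is)^*\Delta}=4\tau_p(s).
\end{align*}
The formula for $V$ in~\eqref{eq:blocks} extends to $i\R$ by continuity, so $\norm{V(is)}\le N+4\tau_p(s)$. Together with~\eqref{eq:triangle} and~\eqref{eq:tauW} this shows that
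\[
\norm{\re R(is,A_e)}\le\norm{V(is)}+\tau_c(s)\le4\Phi(s),\qquad s\in\R .
\]
Now fix $\gw\in\R$ and let $K=5\Phi^\sharp(\gw)$. If $\abs{s-\gw}\le1/K$, then
\[
\Phi(s)\inv\ge\Phi^\sharp(\gw)\inv-\abs{s-\gw}\ge4/K ,
\]
and hence $\norm{\re R(is,A_e)}\le K$. Since $R(\cdot,A_e)$ is continuous on $\overline{\C_+}$, Lemma~\ref{lem:local} applies and gives $\norm{R(i\gw,A_e)}\le5K=25\Phi^\sharp(\gw)$. We also have $N(\gw)\le\Phi(\gw)\le\Phi^\sharp(\gw)$.

We turn to the lower bound. Take $\gl=\mu$, $f=0$ and $g=0$ in~\eqref{eq:loop}. Then $u=F(\mu)v=G(\mu)u_c$ and $v=u_c+P(\mu)u$, so
\[
\re\iprod{F(\mu)v}{v}=\re\iprod{G(\mu)u_c}{u_c}+\re\iprod{u}{P(\mu)u}\ge r\norm{\Delta F(\mu)v}^2 .
\]
Thus $Q=\Delta F(\mu)\Delta$ satisfies $\re Q\ge rQ^*Q$, which implies $\norm Q\le1/r=N$. Lemma~\ref{lem:pass}, applied to the closed-loop system, now gives
\[
r\norm{R(\mu,A_e)B_e\Delta}^2\le N,\qquad r\norm{\Delta C_eR(\mu,A_e)}^2\le N .
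\]
Multiplying~\eqref{eq:Fshift} by $\Delta$ on both sides, we obtain
\[
\tau_p(s)\le N+N\bigl(1+r\norm{R(is,A_e)}\bigr)=2N+\norm{R(is,A_e)} .
\]
Moreover $\tau_c(s)\le\norm{R(is,A_e)}$ by~\eqref{eq:tauW}. Hence $\Phi\le5\Psi$, where $\Psi(s)=\max\{N(s),\norm{R(is,A_e)}\}$.

The reciprocal of $\norm{R(is,A_e)}$ is the infimum of $\norm{(is-A_e)h}$ over unit vectors $h\in D(A_e)$, so it is $1$-Lipschitz in $s$. The same holds for $A$. It then holds for $1/N$, because $\xi\mapsto\xi/(1+\xi)$ is $1$-Lipschitz on $[0,\infty)$. Therefore $1/\Psi$ is $1$-Lipschitz, and $\Phi^\sharp\le5\Psi^\sharp=5\Psi$.

The last claim follows from~\eqref{eq:env} and~\cite[Thm.~2.4]{BT10}.
\end{proof}

\begin{remark}
Some information on $A$ beyond $P$ is unavoidable, since a decoupled part can be added to the plant without changing $P$. The envelope is also needed. Indeed, let $X=\{0\}$, $U=Z=\C$, $P=1$, $A_c=D_c=0$ and $B_c=C_c=b>0$. Then $\norm{R(is,A_e)}=(s^2+b^4)^{-1/2}$, $\tau_c(s)=b^2/(s^2+b^4)$ and $\tau_p\le1$. At $s=b$ we have $\Phi\le3$, whereas the resolvent norm tends to infinity as $b\to0$.
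\end{remark}

\subsection{Exponentially Stable Plants}

For an exponentially stable plant only the transfer functions remain in the estimate. Define
\[
\Phi_0(s)=1+\norm{F(is)}+\tau_c(s),\qquad M_0(\gw)=\max_{\abs s\le\gw}\Phi_0(s).
\]
By~\eqref{eq:tauH}, the next result contains~\eqref{eq:intro}.

\begin{theorem}\label{thm:exp}
Let Assumption~\textup{\ref{ass}} hold, let the plant be exponentially stable, and let $i\R\subset\rho(A_e)$. Then
\[
1+\norm{R(i\gw,A_e)}\asymp\Phi_0^\sharp(\gw),\qquad\gw\in\R .
\]
This has the following consequences.
\begin{itemize}
\item[\textup{(a)}] $T_e(t)$ is exponentially stable if and only if $\Phi_0$ is bounded.
\item[\textup{(b)}] $T_e(t)$ is polynomially stable with exponent $\alpha>0$ if and only if $\Phi_0(s)=O(\abs s^\alpha)$.
\item[\textup{(c)}] If $M_0$ has positive increase, then $\norm{T_e(t)A_e\inv}\asymp1/M_0\inv(t)$ for large $t$.
\end{itemize}
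\end{theorem}

\begin{proof}
Let $\Psi$ be as in the previous proof. The functions $N$ and $\Delta$ are bounded, so $\Phi\lesssim\Phi_0$ and $\Psi(s)\asymp1+\norm{R(is,A_e)}$. By~\eqref{eq:Fbound} and~\eqref{eq:tauW} we have $\Phi_0\lesssim\Psi$. Theorem~\ref{thm:main} therefore gives
\[
\Psi\lesssim\Phi^\sharp\lesssim\Phi_0^\sharp\lesssim\Psi^\sharp=\Psi .
\]
By~\eqref{eq:env}, the function $M(\gw)=\max_{\abs s\le\gw}\norm{R(is,A_e)}$ satisfies $M_0(\gw)\lesssim 1+M(\gw)\lesssim M_0(\gw+1)$. Parts (a) and (b) now follow from the results quoted in Section~\ref{sec:not}. If $M_0$ has positive increase, these inequalities show that $M$ has positive increase and that $M\inv(t)\asymp M_0\inv(t)$ for large $t$. This proves (c).
\end{proof}

\subsection{Wavepacket Conditions}

We now return to the hypotheses of~\cite[Thm.~3.7]{Pau19}. There the plant is exponentially stable, $D_c\ge0$, and $A_c=\diag(i\gw_kI_{Z_k})_k$, where the $\gw_k$ are distinct and have no finite accumulation point. For some $\eps>0$ let $\Omega_\eps=\bigcup_k(\gw_k-\eps,\gw_k+\eps)$. The remaining hypotheses ask for continuous non-increasing functions $\eta,\gamma,\delta:[0,\infty)\to(0,1]$ and a constant $c\in(0,1)$ with the following properties.
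\begin{itemize}
\item[(W1)] $\re P(is)\ge\eta(\abs s)$ for $s\in\Omega_\eps$.
\item[(W2)] $\norm{C_cz}\ge\gamma(\abs s)\norm z$ for $s\in\R$ and $z\in\Pi_sZ$. Here $\Pi_s$ is the orthogonal projection onto the sum of those $Z_k$ with $\abs{s-\gw_k}<\delta(\abs s)$.
\item[(W3)] For each $s\notin\Omega_\eps$, at least one of $\norm{G(is)P(is)}\le1-c$, $\re P(is)\ge c$ and $\re G(is)\ge c$ holds.
\end{itemize}
The cited theorem states that then $i\R\subset\rho(A_e)$ and~\eqref{eq:Pau} holds.

\begin{corollary}\label{cor:wp}
Under Assumption~\textup{\ref{ass}} and these hypotheses, $\Phi_0$ is bounded on $\R\setminus\Omega_\eps$, and
\[
\Phi_0(s)\lesssim\frac1{\gamma(\abs s)^2}\left(\frac1{\eta(\abs s)}+\frac{\kappa(s)}{\delta(\abs s)^2}\right),\qquad s\in\Omega_\eps,
\]
where $\kappa(s)=\norm{(\re P(is)\inv+E)\inv}\le\norm{P(is)}^2/\eta(\abs s)$. In particular, if $E\ge d$ for some $d>0$, then
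\[
\norm{R(i\gw,A_e)}\lesssim\bigl(\gamma^{-2}(\eta\inv+\delta^{-2})\bigr)(\abs\gw+1).
\]
\end{corollary}

The bound $\kappa\lesssim\eta\inv$ gives back~\eqref{eq:Pau}, up to the shift in the argument. The condition $E\ge d>0$ holds for all the controllers in~\cite[Def.~5.10]{Pau19}.

\begin{proof}
We omit the arguments $is$, $s$ and $\abs s$. First let $s\notin\Omega_\eps$. Then $\norm{R(is,A_c)}\le1/\eps$, so $G$ and $\Gamma$ are uniformly bounded by the resolvent identity and~\eqref{eq:tfid}. The operator $H$ is uniformly bounded too. In the first case of (W3) this follows from the Neumann series. In the other two cases $L\gtrsim P^*P$, so $\re H\gtrsim H^*H$ by~\eqref{eq:ReH}. Thus $F=G-GHG$ and $\tau_c$ are uniformly bounded.

By continuity it remains to consider $s\in\Omega_\eps\setminus\{\gw_k\}_k$. Then $\norm{P\inv}\le\eta\inv$ and $H=(P\inv+G)\inv$. Let $S=\re H\inv=\re P\inv+E$. By (W1), $S$ dominates both $\eta(P\inv)^*P\inv$ and $\eta P\inv(P\inv)^*$. This gives the stated bound for $\kappa$ and the first two of the estimates
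\[
\norm{P\inv S^{-1/2}}\le\eta^{-1/2},\qquad\norm{S^{-1/2}P\inv}\le\eta^{-1/2},\qquad\norm{S^{1/2}HS^{1/2}}\le1 .
\]
The third holds because the inverse of $S^{1/2}HS^{1/2}$ has real part $I$. Consequently $F=P\inv-P\inv HP\inv$ satisfies $\norm F\le2/\eta$.

Since $\re H=HSH^*$, formula~\eqref{eq:tauH} and Lemma~\ref{lem:E} show that
\[
\tau_c=\norm{R(is,A_c)B_cHS^{1/2}}^2.
\]
Let $\norm w=1$, $v=HS^{1/2}w$ and $z=R(is,A_c)B_cv$. Then $\norm{S^{1/2}v}\le1$, and hence
\[
\norm v^2\le\kappa,\qquad\norm{Gv}=\norm{S^{1/2}w-P\inv v}\lesssim\eta^{-1/2}.
\]
As in~\cite{Pau19,CPSST}, we split $z$ into $z_0=\Pi_sz$ and $z_1=z-z_0$. Let $\mu=1+is$ and $b=R(\mu,A_c)B_cv$, so that $\norm b\lesssim\norm v$. The resolvent identity gives
\[
z=b+R(is,A_c)b=b+R(\mu,A_c)z .
\]
The first equality implies $\norm{z_1}\lesssim\delta\inv\norm v$. The second implies $R(\mu,A_c)z_0=z_0-\Pi_sb$. Since $G(is)v=G(\mu)v+C_cR(\mu,A_c)z$, we get
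\[
C_cz_0=G(is)v-G(\mu)v+C_c\Pi_sb-C_cR(\mu,A_c)z_1 .
\]
Here $\norm{C_c\Pi_s}\le2\norm{C_cR(\mu,A_c)}\lesssim1$. Thus (W2) yields $\gamma\norm{z_0}\lesssim\eta^{-1/2}+\delta\inv\kappa^{1/2}$, and the bound for $\tau_c$ follows. The last claim follows from $\kappa\le1/d$, Theorem~\ref{thm:exp} and~\eqref{eq:env}.
\end{proof}

\section{Passive Controllers for Clustered Frequencies}\label{sec:contr}

In robust output regulation of signals with frequencies $\gw_k$, the internal model principle requires every $i\gw_k$ to be an eigenvalue of $A_c$, see~\cite[Sec.~5]{Pau19}. For sums of signals with incommensurable periods these frequencies have no uniform gap. We now determine how fast the closed-loop system can decay in such a situation.

Let $U=\C$, and assume the following for some $\theta,\nu\ge0$.
\begin{itemize}
\item[(C1)] The plant is regular, passive and exponentially stable. Its transfer function has no zeros on $i\R$, and $Y=1/P$ satisfies $\re Y(is)\asymp\abs{Y(is)}\asymp\jb s^\theta$.
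\item[(C2)] The real numbers $\gw_k$, $k\in\N$, are distinct, and the number of them in an interval of length one is uniformly bounded. The gaps $d_k=\inf_{j\ne k}\abs{\gw_j-\gw_k}$ satisfy $0<\liminf_{k\to\infty}d_k\jb{\gw_k}^\nu<\infty$.
\end{itemize}

\begin{definition}\label{def:contr}
Let $\beta>0$, and let $b_k>0$ satisfy $b_k\asymp\jb{\gw_k}^{-\beta}$. On $Z=\ell^2(\N)$ take $A_c=\diag(i\gw_k)_k$, $B_c=(b_k)_k$, $C_cz=\sum_kb_kz_k$ and any $D_c\ge0$.
\end{definition}

\begin{theorem}\label{thm:contr}
Assume \textup{(C1)} and \textup{(C2)}.
\begin{itemize}
\item[\textup{(a)}] With the controller in Definition~\textup{\ref{def:contr}}, Assumption~\textup{\ref{ass}} holds. The semigroup $T_e(t)$ is polynomially stable with exponent
\[
\alpha=\max\{\theta+2\beta,\ 2\nu-\theta-2\beta\},
\]
and with no smaller exponent.
\item[\textup{(b)}] Consider any controller that satisfies Assumption~\textup{\ref{ass}(1)} and has every $i\gw_k$ as an eigenvalue. If $T_e(t)$ is polynomially stable with exponent $\alpha$, then $\alpha\ge\max\{\nu,\theta\}$.
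\end{itemize}
The lower bound in \textup{(b)} is attained with $\beta=(\nu-\theta)/2$ if $\nu>\theta$. It is approached as $\beta\to0$ if $\nu\le\theta$.
\end{theorem}

\begin{proof}
(a) The frequencies have bounded density and $(b_k)_k$ is bounded. Hence $B_c$ and $C_c$ are admissible by the Carleson measure criterion~\cite[Sec.~5.3]{TW09}. Choose $q\in(1,\infty)$ with $(b_k^2)_k\in\ell^q$. H\"older's inequality gives
\begin{equation}\label{eq:Holder}
\sum_k\frac{b_k^2}{\abs{\gl-i\gw_k}}\lesssim(\re\gl)^{-1/q},\qquad\sum_{\abs{s-\gw_k}\ge1}\frac{b_k^2}{\abs{s-\gw_k}}\lesssim1
\end{equation}
for $\re\gl\ge1$ and $s\in\R$. So the controller is regular, with
\[
G(\gl)=D_c+\sum_k\frac{b_k^2}{\gl-i\gw_k}.
\]
If $A_cz+B_cw\in Z$, the output is $\sum_kb_kz_k+D_cw$, and $\re\iprod{A_cz+B_cw}{z}=\re(\overline w\sum_kb_kz_k)$. Thus the controller is passive with $E=D_c$ and $\Gamma(\gl)=\sum_kb_k^2\abs{\gl-i\gw_k}^{-2}$. Since $P$ is bounded and $\abs{1+D_cP}\ge1$ on $\C_+$, the first estimate in~\eqref{eq:Holder} shows that the interconnection is well-posed.

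We next apply Theorem~\ref{thm:spec}. As $r\to0+$, the vector $rR(r+i\gw_k,A_c)B_c$ tends to $b_k$ times the $k$th basis vector, so $Z_0$ is dense. By (C1) and the minimum principle, $\re P>0$ on $\overline{\C_+}$. On each bounded subset of $\C_+$ we therefore have $\re Y\asymp\abs Y\asymp1$ and $\abs{1+PG}\asymp\abs{Y+G}\gtrsim1+\abs G$. On such a set also $\Gamma^{1/2}\lesssim1+\abs G$, because $G$ has a simple pole at each $i\gw_k$. Hence $i\R\subset\rho(A_e)$.

For $s\notin\{\gw_k\}_k$ write $a=\jb s^\theta$, $p=\jb s^{-2\beta}$ and $g(s)=\sum_kb_k^2/(s-\gw_k)$. Then $G(is)=D_c-ig(s)$, and (C1) gives $\abs{Y(is)+G(is)}\asymp a+\abs{g(s)}$. Since $F=YG/(Y+G)$ and $H=1/(Y+G)$, formula~\eqref{eq:tauH} yields
\begin{equation}\label{eq:scalar}
\abs{F(is)}\lesssim a,\qquad\tau_c(s)\asymp\frac{a}{a^2+g(s)^2}\sum_k\frac{b_k^2}{(s-\gw_k)^2}.
\end{equation}
By~\eqref{eq:Holder}, the terms with $\abs{s-\gw_k}\ge1$ contribute $O(1)$ both to $g(s)$ and to this sum. The number of remaining terms is bounded, and they have $b_k^2\asymp p$. If there are any, let $\gw_j$ be a frequency closest to $s$. For $k\ne j$ we have $\abs{s-\gw_k}\ge d_j/2\gtrsim\jb s^{-\nu}$, and therefore
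\[
\frac{b_j^2}{\abs{s-\gw_j}}\lesssim1+\abs{g(s)}+p\jb s^\nu .
\]
In all cases the sum in~\eqref{eq:scalar} is thus $\lesssim(1+g(s)^2)/p+p\jb s^{2\nu}$. It follows that
\[
\Phi_0(s)\lesssim\frac ap+\frac pa\jb s^{2\nu}\lesssim\jb s^\alpha .
\]

Letting $s\to\gw_k$ in~\eqref{eq:scalar} gives $\tau_c(\gw_k)\asymp\jb{\gw_k}^{\theta+2\beta}$. Moreover, by (C2) there are infinitely many $k$ for which $\gw_k$ has a neighbouring frequency at distance $\lesssim\jb{\gw_k}^{-\nu}$. Between two neighbouring frequencies $g$ runs from $+\infty$ to $-\infty$. At its zero $s$, formula~\eqref{eq:scalar} gives $\tau_c(s)\gtrsim\jb s^{2\nu-\theta-2\beta}$. The claim now follows from Theorem~\ref{thm:exp}(b).

(b) We have $i\R\subset\rho(A_e)$ and $\norm{R(is,A_e)}\lesssim\jb s^\alpha$. Let $\phi_k$ be a unit eigenvector of $A_c$ for $i\gw_k$. These vectors are orthogonal, since $A_c$ generates a contraction semigroup and the eigenvalues are imaginary. If $z\in D(A_c)$ and $C_cz=0$, then~\eqref{eq:loop} with $f=0$, $v=0$ and $g=(\gl-A_c)z$ shows that
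\[
(0,z)\in D(A_e),\qquad A_e(0,z)=(0,A_cz).
\]
For $j\ne k$ the span of $\phi_j$ and $\phi_k$ contains such a $z\ne0$, and $\norm{(i\gw_k-A_c)z}\le\abs{\gw_j-\gw_k}\norm z$. Hence $\norm{R(i\gw_k,A_e)}\ge1/d_k$, which gives $\alpha\ge\nu$.

For the second bound we adapt the idea of~\cite[Prop.~5.15]{Pau19}. We have $C_c\phi_k\ne0$, as otherwise $i\gw_k$ would be an eigenvalue of $A_e$. By Lemma~\ref{lem:pass}, $\re G(r+i\gw_k)\ge\abs{C_c\phi_k}^2/r\to\infty$ as $r\to0+$. Thus $F(i\gw_k)=Y(i\gw_k)$, and~\eqref{eq:Fbound} gives $\alpha\ge\theta$.
\end{proof}

\section{Example: A Heat Equation with Two Periods}\label{sec:example}

Let $\Sigma$ be one side of the unit square. We consider the heat equation of~\cite[Sec.~6.3]{Pau19} with unit negative output feedback,
\[
x_t=x_{\xi_1\xi_1}+x_{\xi_2\xi_2},\qquad\frac{\partial x}{\partial n}\Big|_\Sigma=u(t)-y(t),\qquad y(t)=\int_\Sigma x(\xi,t)\,d\xi ,
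\]
and with $\partial x/\partial n=0$ on the other sides. As recorded there, this system is regular, passive and exponentially stable, and its transfer function before the feedback is $\coth(\sqrt\gl)/\sqrt\gl$. Hence
\[
Y(\gl)=1+\sqrt\gl\tanh\sqrt\gl .
\]
We have $\re Y(is)\ge1$ by passivity, and $Y(is)=(1+o(1))e^{\pm i\pi/4}\abs s^{1/2}$ as $s\to\pm\infty$. So (C1) holds with $\theta=1/2$.

In~\cite[Sec.~6.3]{Pau19} the frequency set is $\pi\Z$ and $\beta=1/2+\eps$. Theorem~\ref{thm:contr}(a) with $\nu=0$ shows that the exponent $3/2+2\eps$ found there is optimal for that controller.

Now consider sums of signals with periods $2\pi$ and $\sqrt2\pi$, whose frequency set is $\Z\cup\sqrt2\,\Z$. For integers $k,l\ge1$ we have
\[
\abs{k-\sqrt2\,l}=\frac{\abs{k^2-2l^2}}{k+\sqrt2\,l}\ge\frac1{k+\sqrt2\,l},
\]
with equality for the infinitely many solutions of Pell's equation. Thus (C2) holds with $\nu=1$. For the controller in Definition~\ref{def:contr} the exact exponent is therefore $\alpha=1+\abs{2\beta-1/2}$.

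We compare this with the earlier estimates. In~\eqref{eq:Pau} we must have $\eta(\abs{\gw_k})\lesssim\jb{\gw_k}^{-1/2}$ and $\gamma(\abs{\gw_k})\le b_k$. We must also have $\delta(\abs{\gw_k})\le d_k$, because $C_c$ cannot be injective on a two-dimensional space. In~\eqref{eq:NPS} the best exponent for $M_d$ is $1+\abs{2\beta-1}$, by Theorem~\ref{thm:contr}(a) applied with $X=\{0\}$ and $P=1$. The earlier estimates thus cannot give exponents below those in the first two rows of the following table.
\[
\begin{array}{l|c|c}
&\text{general }\beta>0&\beta=1/4\\\hline
\text{estimate~\eqref{eq:Pau}}&5/2+2\beta&3\\
\text{estimate~\eqref{eq:NPS}}&3/2+\abs{2\beta-1}&2\\
\text{exact exponent}&1+\abs{2\beta-1/2}&1
\end{array}
\]
For $\beta=1/4$ we obtain $\norm{T_e(t)A_e\inv}=O(t\inv)$, in place of $O(t^{-1/3})$ or $O(t^{-1/2})$. By Theorem~\ref{thm:contr}(b), no passive regular controller with this internal model and a well-posed interconnection achieves a faster power of $t$.

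\appendix
\section{Auxiliary Results}\label{sec:app}

The first lemma recovers the resolvent from its real part. It rests on the classical Poisson representation of harmonic functions.

\begin{lemma}\label{lem:local}
Let $\mathcal A$ generate a contraction semigroup on a Hilbert space, and let $\gw\in\R$ and $K>0$. Suppose that
\[
\limsup_{\eps\to0+}\ \sup_{\abs{s-\gw}\le1/K}\re\iprod{R(\eps+is,\mathcal A)h}{h}\le K\norm h^2
\]
for all $h$ in a dense subspace. Then $i\gw\in\rho(\mathcal A)$ and $\norm{R(i\gw,\mathcal A)}\le5K$.
\end{lemma}

\begin{proof}
Let $h$ be a unit vector in the subspace, and set $\psi(\gl)=\re\iprod{R(\gl,\mathcal A)h}{h}$. This function is harmonic on $\C_+$, and dissipativity gives
\[
\re\gl\,\norm{R(\gl,\mathcal A)h}^2\le\psi(\gl)\le1/\re\gl .
\]
For $\eps>0$ the function $\psi(\eps+\cdot)$ is bounded and continuous on $\overline{\C_+}$. Hence
\[
\psi(\eps+r+i\gw)=\frac1\pi\int_\R\frac{r\,\psi(\eps+is)}{r^2+(s-\gw)^2}\,ds,\qquad r>0 .
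\]
Multiplying by $r$ and letting $r\to\infty$, we find by monotone convergence that $\frac1\pi\int_\R\psi(\eps+is)\,ds\le1$. Now split the Poisson integral at $\abs{s-\gw}=1/K$ and let $\eps\to0+$. This gives $\psi(r+i\gw)\le K+rK^2$. For $r=1/(8K)$ we obtain
\[
r^2\norm{R(r+i\gw,\mathcal A)h}^2\le rK+r^2K^2=9/64 .
\]
By density, $r\norm{R(r+i\gw,\mathcal A)}\le3/8$. The Neumann series for the resolvent at $r+i\gw$ therefore converges at $i\gw$, and $\norm{R(i\gw,\mathcal A)}\le3K/(1-3/8)\le5K$.
\end{proof}

The next estimates are known. A version for operator norms is in~\cite[Prop.~2.4]{NPS}.

\begin{lemma}\label{lem:pass}
If a system satisfies~\eqref{eq:pass} at $\gl=\mu$ and $r=\re\mu>0$, then for all $u\in U$
\[
r\norm{R(\mu,A)Bu}^2\le\re\iprod{P(\mu)u}{u},\qquad r\norm{(CR(\mu,A))^*u}^2\le\re\iprod{P(\mu)u}{u}.
\]
\end{lemma}

\begin{proof}
The first estimate is~\eqref{eq:pass} with $f=0$. For the second, let $h=(CR(\mu,A))^*u$ and $f=-2rh$. Then~\eqref{eq:pass} becomes $r\norm{x+h}^2+r\norm h^2\le\re\iprod{P(\mu)u}{u}$.
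\end{proof}

\begin{proof}[Proof of Lemma~\textup{\ref{lem:E}}]
On the space of pairs $(z,w)$ with $A_cz+B_cw\in Z$, consider the quadratic form
\[
\mathfrak q(z,w)=\re\iprod{C_{c\Lambda}z+D_cw}{w}-\re\iprod{A_cz+B_cw}{z}.
\]
It is non-negative by passivity, and it vanishes on $D(A_c)\times\{0\}$ because $A_c$ is skew-adjoint. The Cauchy--Schwarz inequality then gives $\mathfrak q(z+z_0,w)=\mathfrak q(z,w)$ for $z_0\in D(A_c)$. Two pairs with the same $w$ differ by an element of $D(A_c)\times\{0\}$, so $\mathfrak q(z,w)$ depends only on $w$.

For $\gl\in\rho(A_c)$ write $B_\gl=R(\gl,A_c)B_c$. Taking $z=B_\gl w$ shows that $\mathfrak q(z,w)=\iprod{E_0w}{w}$, where
\[
E_0=\re G(\gl)-(\re\gl)B_\gl^*B_\gl\ge0
\]
is independent of $\gl$. Since $B_{-1}=(1-A_c)R(-1,A_c)B_1$ and $(1-A_c)R(-1,A_c)$ is unitary, averaging over $\gl=\pm1$ gives $E_0=E$. This proves (a), the first formula in (b), and $\re G(is)=E$ in (c).

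Expanding $\mathfrak q(B_\gl w+z_0,w)=\mathfrak q(B_\gl w,w)$, and doing the same with $iz_0$ in place of $z_0$, we get
\[
\iprod{C_cz_0}{w}=\iprod{(\overline\gl+A_c)z_0}{B_\gl w},\qquad z_0\in D(A_c).
\]
Thus $C_cR(\gl,A_c)=B_\gl^*(\overline\gl+A_c)R(\gl,A_c)$. The operator $(\overline\gl+A_c)R(\gl,A_c)$ is unitary, which gives the second formula in (b). For $\gl=is$ it equals $-I$, and so $G'(is)=-C_cR(is,A_c)B_{is}=B_{is}^*B_{is}$. This completes the proof of (c).
\end{proof}

\end{document}
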